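\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rank}{\mathrm{rank}}

\begin{document}

\title{The Exact Codimension of Bearing Singularities of Laman Graphs in Arbitrary Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network with a Laman graph is known to be bearing rigid for almost all configurations of distinct points in $\R^d$. This paper determines the dimension of the set of exceptions. For every Laman graph with at least three vertices and every $d\ge3$, we prove that this set has codimension exactly $d-1$, $2d-3$, or $2d-2$, and we characterize the three cases combinatorially. Consequently, the bearing rigid configurations of such a graph form a path-connected set when $d\ge3$, whereas they never do in the plane. The result follows from a theorem on all generically bearing rigid graphs in dimensions $d\ge3$: the codimension equals one plus the least surplus in Whiteley's counting condition, taken over thin decompositions, whenever either number is less than $3d-5$. Two examples show that some restriction of this kind is necessary.
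\end{abstract}

\section{Introduction}

A network of points in $\R^d$ is bearing rigid if the directions of its edges fix the points up to translation and scaling. Zhao, Sun, Zelazo, Trinh, and Ahn \cite{Zhao2017} proved that, for a Laman graph and any $d\ge2$, this property fails only on a set of configurations of measure zero. We call these configurations \emph{singular}. A set of measure zero can be ignored when the nodes are placed once at random, but not when they move. A singular hypersurface may separate the initial formation from the target, while a set of codimension two can always be bypassed. The relevant quantity is therefore the \emph{codimension} of the singular set.

It is well understood when this codimension is positive. Whiteley \cite{Whiteley1996} characterized generic bearing rigidity in every dimension by a counting condition, in the language of parallel redrawings; see also \cite{Develin2007,Tanigawa2012,Arrigoni2019}. His theorem contains the result on Laman graphs. Minimal and redundant bearing rigid graphs are studied in \cite{Trinh2020}. The work known to us on the singular set itself concerns the plane. There, the singular configurations of a Laman graph are the zeros of one polynomial, the pure condition of White and Whiteley \cite{White1983}. Recently, Grinspan \cite{Grinspan2026} described them in terms of edge slopes, and Song, Liu, and Feng \cite{Song2026} identified them for a class of planar networks and designed controllers that move away from them. For $d\ge3$ the constraints of a Laman graph are overdetermined, and the results above do not give the codimension.

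Our main result is the exact codimension for every Laman graph with at least three vertices. For $d\ge3$, it is $d-1$ if the graph consists of three pieces joined like a triangle. Otherwise it is $2d-3$ if the graph consists of five pieces joined like a prism, and $2d-2$ in all remaining cases. In particular, a family of configurations with at most $d-2$ parameters becomes bearing rigid throughout after an arbitrarily small perturbation.

We derive this from a sharpening of Whiteley's theorem. That theorem says that the codimension $c$ is positive exactly when a combinatorial surplus $\sigma$ is nonnegative. We prove that, for $d\ge3$ and $\sigma\ge0$,
\[
\min\{c,3d-5\}=\min\{\sigma+1,3d-5\}.
\]
For $d\ge3$, this determines $c$ for all graphs with a vertex of degree at most three, and it decides for all graphs whether the bearing rigid configurations form a connected set. Without the truncation, the equality can fail in either direction.

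\section{Preliminaries}

\subsection{Notations of Networks}

Throughout, $\G=(\V,\E)$ is a connected simple graph with $n\ge3$ vertices, and $d\ge2$. A \emph{configuration} is a vector $p=(p_v)_{v\in\V}\in\R^{dn}$ whose points $p_v\in\R^d$ are pairwise distinct. The pair $(\G,p)$ is a \emph{network}. The graph is \emph{Laman} if it has $2n-3$ edges and no subgraph on $m\ge2$ vertices has more than $2m-3$ edges.

One proof uses configurations of complex points, so we let $\KK$ stand for $\R$ or $\CC$. Over both fields, orthogonality refers to the bilinear form $x^Ty$, and dimensions are taken over $\KK$.

\subsection{Bearing Rigidity and Singular Configurations}

A \emph{motion} of $(\G,p)$ is a vector $q\in\R^{dn}$ such that
\begin{equation}\label{eq_motion}
q_u-q_v=\lambda_{uv}(p_u-p_v)\quad\text{for all }uv\in\E
\end{equation}
with some scalars $\lambda_{uv}$. The motions form the null space of the bearing Laplacian. A motion is \emph{trivial} if it is a combination of a translation and $p$, or equivalently if all $\lambda_{uv}$ are equal. The network is \emph{bearing rigid} if it has only trivial motions \cite[Lem~1]{Zhao2017}. The graph is \emph{generically bearing rigid} in $\R^d$ if this holds for some configuration.

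\begin{definition}[\textbf{Singular Codimension}]
Let $Z_d(\G)$ be the set of configurations $p$ for which $(\G,p)$ is not bearing rigid. The singular codimension of $\G$ is
\[
c_d(\G)=dn-\dim Z_d(\G).
\]
\end{definition}

The set $Z_d(\G)$ is cut out of the set of configurations by polynomial equations, so its dimension is well defined. The graph is generically bearing rigid if and only if $c_d(\G)\ge1$.

We use three standard facts.
\begin{enumerate}[(F1)]
\item Let $M$ be a real semialgebraic set or a complex constructible set, and let $\pi$ be a polynomial map. Then $M$ is a finite union of manifolds on each of which $\pi$ has constant rank, and $\dim\pi(M)$ is the largest of these ranks \cite{BCR1998,Harris1992}.
\item For an $r\times m$ matrix of complex polynomials with $r\ge m$, every irreducible component of the set where its rank is less than $m$ has codimension at most $r-m+1$ \cite{Eagon1962}.
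\item An irreducible real polynomial whose real zero set has codimension one takes both signs \cite[Thm~4.5.1]{BCR1998}.
\end{enumerate}

\section{Singular Codimension of Graphs}\label{section_general}

This section relates the singular codimension to a count. We begin with what the codimension means for a moving network.

\begin{lemma}[\textbf{Avoidance of Singular Configurations}]\label{lemma_avoid}
Let $\gamma:[0,1]^j\to\R^{dn}$ be a $C^1$ map with $j<\min\{c_d(\G),d\}$. Then, for almost every $z\in\R^{dn}$, all points of the image of $\gamma+z$ are bearing rigid configurations. The set of bearing rigid configurations is path-connected if $c_d(\G)\ge2$, and disconnected if $c_d(\G)=1$.
\end{lemma}
\begin{proof}
Let $Y$ be the complement in $\R^{dn}$ of the open set of bearing rigid configurations. It consists of $Z_d(\G)$ and the vectors with two equal points, so it has codimension $\min\{c_d(\G),d\}$. The unsuitable vectors $z$ form the image of $Y\times[0,1]^j$ under $(y,t)\mapsto y-\gamma(t)$. This image has measure zero because $\dim Y+j<dn$.

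If $c_d(\G)\ge2$, apply this to the segment between two bearing rigid configurations. For small $z$, the shifted endpoints are joined to the original ones by segments that avoid $Y$.

Suppose $c_d(\G)=1$. Summing the squares of the defining equations gives a nonzero polynomial whose zeros among configurations are the singular ones. By (F3), one of its irreducible factors takes both signs. This factor has no zero on the dense set of bearing rigid configurations, which is therefore disconnected.
\end{proof}

The count is taken over families of the type introduced by Lov\'asz and Yemini \cite{Lovasz1982} for planar distance rigidity.

\begin{definition}[\textbf{Decompositions and Surplus}]
A decomposition $\X$ of $\G$ is a partition of its edges into $k\ge1$ connected subgraphs, called bodies, each with at least one edge. Denote their vertex sets by $X_1,\dots,X_k$. The surplus of $\X$ is
\[
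s_d(\X)=\sum_{i=1}^k\big(d|X_i|-d-1\big)-(dn-d-1).
\]
The decomposition is thin if $k\ge2$ and $|X_i\cap X_j|\le1$ for all $i\ne j$. The least surplus of a thin decomposition is denoted by $\sigma_d(\G)$.
\end{definition}

The decomposition into single edges is thin, so $\sigma_d(\G)$ exists. In its partition form \cite[Sec.~6]{Tanigawa2012}, Whiteley's theorem states that $\G$ is generically bearing rigid if and only if no decomposition has negative surplus. By Lemma~\ref{lemma_merge} below, this means $\sigma_d(\G)\ge0$. The next theorem, whose proof does not use Whiteley's, interprets the value of $\sigma_d(\G)$ and not only its sign.

\begin{theorem}[\textbf{Codimension and Surplus}]\label{thm_general}
Let $d\ge3$. If $\sigma_d(\G)<0$, then $c_d(\G)=0$. If $\sigma_d(\G)\ge0$, then
\[
\min\{c_d(\G),\,3d-5\}=\min\{\sigma_d(\G)+1,\,3d-5\}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{section_proof}.
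\end{proof}

The truncation has no effect when some vertex has small degree, as in every graph with fewer than $2n$ edges.

\begin{corollary}\label{cor_degree}
Let $d\ge3$ and $\sigma_d(\G)\ge0$. If $\G$ has a vertex of degree at most three, then $c_d(\G)=\sigma_d(\G)+1\le2d-2$.
\end{corollary}
\begin{proof}
Let $v$ have degree $\delta\le3$. If $v$ and its neighbors lie on a line, sliding $v$ along that line is a nontrivial motion. Hence
\begin{equation}\label{eq_star}
c_d(\G)\le(d-1)(\delta-1),
\end{equation}
and this also holds for $d=2$. The graph $\G-v$ is connected, since two bodies sharing only $v$ would give surplus $-1$. Thus $\G-v$ and the $\delta$ single edges at $v$ form a thin decomposition, whose surplus is $(d-1)(\delta-1)-1$. So both $c_d(\G)$ and $\sigma_d(\G)+1$ are at most $2d-2\le3d-5$, and Theorem~\ref{thm_general} shows that they are equal.
\end{proof}

\begin{corollary}\label{cor_connected}
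Let $d\ge3$ and let $\G$ be generically bearing rigid in $\R^d$. Its bearing rigid configurations form a path-connected set if and only if $\sigma_d(\G)\ge1$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm_general} with Lemma~\ref{lemma_avoid}.
\end{proof}

One may ask whether $c_d(\G)=\sigma_d(\G)+1$ for all generically bearing rigid graphs. This is false, because large codimensions depend on whether certain point-line configurations can be realized.

\begin{proposition}[\textbf{Need for a Truncation}]\label{prop_fano}
There are graphs $\G^-$ and $\G^+$ that, for every $d\ge3$, are generically bearing rigid and satisfy
\[
c_d(\G^-)<\sigma_d(\G^-)+1,\qquad c_d(\G^+)>\sigma_d(\G^+)+1.
\]
\end{proposition}
\begin{proof}
See the end of Section~\ref{section_proof}.
\end{proof}

\section{Singular Codimension of Laman Graphs}

For Laman graphs, only two types of decomposition need to be examined.

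\begin{definition}[\textbf{Triangular and Prismatic Decompositions}]
A thin decomposition is
\begin{enumerate}[(a)]
\item triangular if it has three bodies, and they meet pairwise in three distinct vertices;
\item prismatic if it has five bodies $A_1,A_2,B_1,B_2,B_3$, and the pairs that meet are exactly the six pairs $A_i,B_j$.
\end{enumerate}
\end{definition}

We can now state our main theorem.

\begin{theorem}[\textbf{Singular Codimension of Laman Graphs}]\label{thm_laman}
Let $\G$ be a Laman graph with $n\ge3$. Then $c_2(\G)=1$, and for every $d\ge3$:
\begin{enumerate}[(a)]
\item $c_d(\G)=d-1$ if $\G$ has a triangular decomposition;
\item $c_d(\G)=2d-3$ if $\G$ has a prismatic decomposition but no triangular one;
\item $c_d(\G)=2d-2$ if $\G$ has neither.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{section_proof}.
\end{proof}

The main theorem of \cite{Zhao2017} is the inequality $c_d(\G)\ge1$. The planar value is the one expected from the pure condition \cite{White1983}, and is included for completeness.

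All three cases occur. A vertex $v$ of degree two gives a triangular decomposition into $\G-v$ and two edges. For the other cases, note that a triangular or prismatic decomposition has $s_2(\X)=0$, so in a Laman graph its $i$th body has exactly $2|X_i|-3$ edges. In the graph of the triangular prism, the only proper subgraphs with this count are the edges and the two triangles, and case (b) applies. In $K_{3,3}$ they are the edges alone, and case (c) applies. Thus, in $\R^3$, the triangle, the prism, and $K_{3,3}$ have singular codimension $2$, $3$, and $4$.

\begin{corollary}\label{cor_laman}
Let $\G$ contain a spanning Laman subgraph. If $d\ge3$, then $c_d(\G)\ge d-1$, the bearing rigid configurations form a path-connected set, and Lemma~\ref{lemma_avoid} applies to every $C^1$ family with $j\le d-2$ parameters. If $d=2$ and $\G$ itself is Laman, the bearing rigid configurations form a disconnected set.
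\end{corollary}
\begin{proof}
Adding edges can only shrink the singular set. Now apply Theorem~\ref{thm_laman} and Lemma~\ref{lemma_avoid}.
\end{proof}

\section{Proof of the Main Results}\label{section_proof}

A nontrivial motion divides the graph into bodies, each of which is scaled uniformly. Pairing the motion with the stresses between the bodies produces normal vectors to the singular set. This pairing is classical; it underlies the second-order stress test of Connelly and Whiteley \cite{Connelly1996}. The use of edge scales and cycles to express bearing constraints is also standard \cite{Arrigoni2019}. The main work is to show that enough of the normal vectors are independent (Lemma~\ref{lemma_rank}), and that the resulting bound is attained by real, distinct points (Lemma~\ref{lemma_upper}).

We abbreviate $s_d$ to $s$ and $\sigma_d(\G)$ to $\sigma$.

\subsection{Counting in the Incidence Graph}

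The \emph{incidence graph} $H$ of a thin decomposition $\X$ is the bipartite graph with a node for each vertex, a node for each body, and a \emph{link} $(v,i)$ whenever $v\in X_i$. It is connected. By thinness, each of its cycles contains at least three vertices and three bodies.

Let $F$ be a connected subgraph of $H$ with $\nu(F)$ vertices, $k(F)\ge1$ bodies, and $\ell(F)$ links. Define
\begin{align*}
\beta(F)&=\ell(F)-\nu(F)-k(F)+1,\\
s(F)&=d\beta(F)-k(F)+1,\\
a(F)&=\textstyle\sum_v(\deg_Fv-3)=\ell(F)-3\nu(F),\\
b(F)&=\textstyle\sum_i(\deg_Fi-2)=\ell(F)-2k(F),
\end{align*}
where the sums run over the vertices and the bodies of $F$, respectively. Thus $\beta(F)$ is the cycle rank, and
\begin{equation}\label{eq_sF}
s(F)=\sum_i(d\deg_Fi-d-1)-(d\nu(F)-d-1).
\end{equation}
In particular, $s(H)=s(\X)$. Substituting the definitions, with the argument $F$ omitted, gives
\begin{align}
2(\beta-1)&=\nu+a+b,\label{eq_beta}\\
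s&=(d-3)\beta+4+a+2b.\label{eq_count}
\end{align}
We call $F$ \emph{full} if it contains all bodies and all cycles of $H$. A full subgraph has $s(F)=s(\X)$.

\begin{lemma}\label{lemma_merge}
Suppose $\sigma\ge0$.
\begin{enumerate}[(a)]
\item Every decomposition with at least two bodies has surplus at least $\min\{\sigma,d-1\}$.
\item If $\X$ is thin and $F$ is not full, then
\[
s(\X)\ge s(F)+\min\{\sigma,d-1\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Merging two bodies that share $j\ge2$ vertices lowers the surplus by $dj-d-1\ge d-1$. Repeating this operation ends at a thin decomposition, of surplus at least $\sigma\ge0$, or at a single body, of surplus zero. This proves (a).

For (b), obtain $F^+$ from $F$ by adding all links at the bodies of $F$, together with their vertices. Then $s(F^+)-s(F)=d(\beta(F^+)-\beta(F))\ge0$. Merging all bodies of $F$ gives a decomposition $\X'$, and $s(\X)=s(F^+)+s(\X')$ by \eqref{eq_sF}. If $F$ misses a body, apply (a) to $\X'$. Otherwise $F^+=H$ and $F$ misses a cycle, so $s(\X)\ge s(F)+d$.
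\end{proof}

A \emph{tetrahedron} is a subgraph $T$ of $H$ consisting of four vertices and six bodies, with one body linked to each pair of the vertices. It has $\beta(T)=3$ and $s(T)=3d-5$. We call $\X$ \emph{exceptional} if $H$ contains a full tetrahedron. In this case $\X$ has six bodies, and they meet only as they do in $T$, because any further intersection would create another cycle. Merging the three bodies on a hexagon of $T$ shows that
\begin{equation}\label{eq_exceptional}
\parbox{0.84\columnwidth}{if $\G$ has an exceptional decomposition, then it has a thin decomposition with four bodies and surplus $2d-3$.}
\end{equation}

\subsection{Motions and Stresses of a Decomposition}

A \emph{circulation} is a function on the links of $H$, with values in $\KK$ or $\KK^d$, whose sum at every node is zero. Orienting all links from vertices to bodies identifies the scalar circulations with the cycle space of $H$. Hence those supported in $F$ form a space of dimension $\beta(F)$. Moreover, a function on the links is orthogonal to all of them exactly when it has the form $(v,i)\mapsto y_v-t_i$.

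For $\lambda\in\KK^k$ and a circulation $f$, set
\[
\Phi_\lambda(f)_v=\sum_{i:\,v\in X_i}\lambda_if_{vi},\qquad v\in\V.
\]
By the preceding remark, the system
\begin{equation}\label{eq_body}
q_v=\lambda_ip_v+t_i\quad\text{for all links }(v,i)
\end{equation}
has a solution $q_v,t_i\in\KK^d$ if and only if
\begin{equation}\label{eq_cycle}
\sum_{v\in\V}\Phi_\lambda(g)_v\,p_v=0
\end{equation}
for every scalar circulation $g$. Letting $g$ run through a basis of integer circulations, we write these conditions as $A(p)\lambda=0$. The matrix $A(p)$ has size $d\beta(H)\times k$, is linear in $p$, and satisfies $A(p)\one=0$.

Call $\lambda$ \emph{proper} if $\lambda_i\ne\lambda_j$ whenever two different bodies $i,j$ meet. Let $M_\KK(\X)$ be the set of pairs $(p,\lambda)$ in which $p$ is a configuration over $\KK$, $\lambda$ is proper, and $A(p)\lambda=0$. Let $Z_\KK(\X)$ be its projection to $p$. For such a pair,
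\begin{equation}\label{eq_hexagon}
\text{the three vertices of any hexagon of $H$ are collinear.}
\end{equation}
Indeed, let $g$ be the circulation with values $\pm1$ on the hexagon. Then $\Phi_\lambda(g)$ has exactly three nonzero entries, and their sum is zero, so \eqref{eq_cycle} is an affine dependence.

\begin{lemma}\label{lemma_cover}
Let $\X$ be thin, let $p$ be a configuration over $\KK$, and suppose $A(p)\lambda=0$ for a nonconstant $\lambda$. Then $p\in Z_\KK(\X')$ for a thin decomposition $\X'$ that equals $\X$ or arises from it by merging bodies. Moreover, $Z_d(\G)$ is the union of the sets $Z_\R(\X)$ over all thin $\X$.
\end{lemma}
\begin{proof}
Solve \eqref{eq_body}. Two bodies that meet and have the same $\lambda_i$ also have the same $t_i$, so we may merge them. When no such pair is left, $\lambda$ is proper, and at least two bodies remain. If two of them shared distinct vertices $u,v$, then $(\lambda_i-\lambda_j)(p_u-p_v)=0$, which is impossible. So the result is thin.

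Applying this to the decomposition into single edges shows that every singular configuration lies in some $Z_\R(\X)$. Conversely, a proper $\lambda$ is nonconstant, so a real solution $q$ of \eqref{eq_body} is a nontrivial motion.
\end{proof}

Fix $(p,\lambda)\in M_\KK(\X)$. A \emph{stress} is a $\KK^d$-valued circulation $f$ such that
\[
m_i(f):=\sum_{v\in X_i}p_v^Tf_{vi}=0\quad\text{for every body }i.
\]
Let $S(F)$ be the space of stresses supported in $F$. Every $\KK^d$-valued circulation satisfies $\sum_im_i(f)=0$, and also $\sum_i\lambda_im_i(f)=0$ by \eqref{eq_body}. If $F$ is connected and has at least two bodies, then $\lambda$ is nonconstant on them, so these two relations are independent. Therefore
\begin{equation}\label{eq_stressdim}
\dim S(F)\ge d\beta(F)-(k(F)-2)=s(F)+1.
\end{equation}

\begin{lemma}\label{lemma_rank}
Let $d\ge3$, $\sigma\ge0$, and let $\X$ be thin. Put $r=2d-2$ if $\X$ is exceptional, and otherwise put
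\[
r=\min\{s(\X)+1,\ \sigma+2,\ 3d-5\}.
\]
Then $Z_\KK(\X)$ is empty or has codimension at least $r$ in $\KK^{dn}$.
\end{lemma}
\begin{proof}
Let $(\dot p,\dot\lambda)$ be tangent at $(p,\lambda)$ to a manifold contained in $M_\KK(\X)$. Differentiating \eqref{eq_cycle} gives, for every $\KK^d$-valued circulation $f$,
\[
\sum_v\Phi_\lambda(f)_v^T\dot p_v+\sum_i\dot\lambda_im_i(f)=0.
\]
Thus $\dot p$ is orthogonal to $\Phi_\lambda(S(H))$. By (F1), it suffices to show that $\rho:=\dim\Phi_\lambda(S(H))\ge r$ at every point of $M_\KK(\X)$.

Let $K(F)$ be the kernel of $\Phi_\lambda$ on $S(F)$, so that
\begin{equation}\label{eq_rho}
\rho\ge\dim S(F)-\dim K(F).
\end{equation}
If $K(H)=0$, then $\rho\ge s(\X)+1\ge r$; in the exceptional case we use $3d-4\ge2d-2$. Assume $K(H)\ne0$. Call a subgraph a \emph{core} if it is minimal under inclusion among the supports of nonzero elements of $K(H)$.

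Let $F$ be a core. Each equation defining $K(H)$ involves only the links at one node, so $F$ is connected. Its bodies have degree at least two. Its vertices have degree at least three, because
\begin{equation}\label{eq_two}
\textstyle\sum_if_{vi}=0,\qquad\sum_i\lambda_if_{vi}=0,
\end{equation}
and the numbers $\lambda_i$ at a vertex are distinct. Hence $a,b\ge0$. Three bodies at one vertex lead to three further vertices, which are distinct by thinness, so $\nu\ge4$. By \eqref{eq_beta}, either $\beta(F)\ge4$, or $\nu=4$ and $a=b=0$. In the latter case $F$ is a tetrahedron.

By minimality, an element of $K(F)$ is determined by its value on any one link. Let $L$ be the span of the differences $p_u-p_v$ over the vertices of $F$. We claim that
\begin{equation}\label{eq_kernel}
\dim K(F)\le
\begin{cases}
d&\text{always},\\
d-1&\text{if }b=0,\\
d-\dim L&\text{if }a=b=0.
\end{cases}
\end{equation}
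The first bound is immediate. If a body $i$ has exactly two neighbors $u,v$ in $F$, then $f_{ui}=-f_{vi}$ is orthogonal to $p_u-p_v\ne0$. This gives the second bound. If also every vertex has degree three, then \eqref{eq_two} makes the three values at a vertex nonzero multiples of one another. By connectedness, all values of a nonzero $f\in K(F)$ are then nonzero multiples of one vector. That vector is orthogonal to $L$, which gives the third bound.

If $\dim L=1$, every circulation on $F$ with values in $L^\perp$ is a stress. Hence, when $a=b=0$ and $\dim L=1$,
\begin{equation}\label{eq_line}
\dim\Phi_\lambda(S(F))\ge(d-1)(\beta(F)-1).
\end{equation}
We distinguish three cases, noting that $r\le3d-5$ always.

\emph{Case 1: Some core $F$ has $\beta(F)\ge4$.} By \eqref{eq_count} and \eqref{eq_stressdim},
\[
\dim S(F)\ge4d-7+a+2b.
\]
Combine this with \eqref{eq_rho} and \eqref{eq_kernel}. If $b\ge1$, then $\rho\ge(4d-5)-d$. If $b=0$ and $a\ge1$, then $\rho\ge(4d-6)-(d-1)$. If $a=b=0$ and $\dim L\ge2$, then $\rho\ge(4d-7)-(d-2)$. Each of these bounds equals $3d-5$. In the remaining situation, \eqref{eq_line} gives $\rho\ge3d-3$.

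In the other two cases, every core is a tetrahedron. The vertices of a tetrahedron $T$ are collinear by \eqref{eq_hexagon}, so \eqref{eq_line} gives $\dim\Phi_\lambda(S(T))\ge2d-2$ for every core $T$.

\emph{Case 2: There are two cores $T\ne T'$.} By thinness, a tetrahedron is determined by its vertices. So $T'$ has a vertex $v$ outside $T$. Let $g$ be a $\pm1$ circulation on a hexagon of $T'$ through $v$. For every $w$ orthogonal to the line through the vertices of $T'$, the circulation $gw$ is a stress, and $\Phi_\lambda(gw)_v$ is a fixed nonzero scalar times $w$. All elements of $\Phi_\lambda(S(T))$ vanish at $v$. Hence $\rho\ge(2d-2)+(d-1)\ge r$.

\emph{Case 3: There is exactly one core $T$.} If $T$ is full, then $\X$ is exceptional and $\rho\ge2d-2=r$. Suppose it is not. The support of every nonzero element of $K(H)$ contains $T$. Evaluation at a link of $T$ is therefore injective on $K(H)$, and $\dim K(H)\le d$. By \eqref{eq_stressdim}, \eqref{eq_rho}, and Lemma~\ref{lemma_merge}(b),
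\begin{align*}
\rho\ge s(\X)+1-d&\ge2d-4+\min\{\sigma,d-1\}\\
&\ge\min\{\sigma+2,3d-5\}\ge r.\qedhere
\end{align*}
\end{proof}

\subsection{Existence of Singular Configurations}

\begin{lemma}\label{lemma_upper}
If $d\ge3$ and $0\le\sigma\le3d-7$, then $c_d(\G)\le\sigma+1$.
\end{lemma}
\begin{proof}
Among the thin decompositions of surplus $\sigma$, choose one, $\X$, with the fewest bodies.

\emph{Step 1: Scalar circulations.} Let $\lambda\in\CC^k$ be proper. Suppose $g$ is a nonzero scalar circulation such that $\Phi_\lambda(g)$ has at most two nonzero entries, and let $F$ be a component of its support. We claim that
\begin{equation}\label{eq_claim}
F\text{ is full},\qquad a(F)=-2,\qquad b(F)=0.
\end{equation}
All nodes of $F$ have degree at least two, and $\Phi_\lambda(g)$ is nonzero at every vertex of degree two. So $a\ge-2$ and $b\ge0$. Since $F$ contains a cycle, it has at least three vertices, and one of them has degree at least three. As before, this forces $\nu\ge4$. Hence $\beta\ge2$ by \eqref{eq_beta}, and $s(F)\ge2d-4$ by \eqref{eq_count}.

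If $F$ were not full, Lemma~\ref{lemma_merge}(b) would give $\sigma\ge2d-4+\min\{\sigma,d-1\}$, which is impossible for $\sigma\le3d-7$. Thus $F$ is full and $s(F)=\sigma$. If $\beta=2$, then \eqref{eq_beta} gives $a+b\le-2$. If $\beta\ge3$, then \eqref{eq_count} gives $a+2b\le\sigma-(3d-5)\le-2$. In both cases \eqref{eq_claim} follows.

Since $a(F)<0$, some vertex of $F$ has degree two, so $\Phi_\lambda(g)\ne0$. Consequently, $\Phi_\lambda$ is injective on scalar circulations for every proper $\lambda$. Let $W_\lambda\subseteq\CC^n$ be the orthogonal complement of its image. It has the constant dimension $n-\beta(H)$. The equation $A(p)\lambda=0$ says that each of the $d$ coordinate vectors of $p$ lies in $W_\lambda$.

\emph{Step 2: One singular configuration.} Let
\[
D=\{p\in\CC^{dn}:\rank\,A(p)\le k-2\}.
\]
We show that $D$ contains a vector with distinct points. Fix a proper $\lambda$ and a nonzero $w\in\CC^d$. If $W_\lambda$ contains a vector $x$ with distinct entries, take $p_v=x_vw$.

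Otherwise $W_\lambda$ lies in a hyperplane $x_u=x_v$. Then some $\Phi_\lambda(g)$ is a difference of two standard basis vectors, and Step~1 provides a full subgraph $F$ in which all bodies have degree two. Choose any $x$ with distinct entries and put $p_v=x_vw$. For a body $i$ with neighbors $u,v$ in $F$, put $\lambda'_i=x_u+x_v$. Then $q_v=x_v^2w$ and $t_i=-x_ux_vw$ solve \eqref{eq_body} for $\lambda'$ on the links of $F$. All circulations are supported in $F$, so $A(p)\lambda'=0$. Two bodies with a common neighbor in $F$ have different values of $\lambda'$ by thinness. Hence $\lambda'$ is nonconstant and $p\in D$.

\emph{Step 3: The complex dimension.} The columns of $A(p)$ sum to zero, so we may delete one without changing the rank. By (F2), every component of $D$ has codimension at most $d\beta(H)-k+2=\sigma+1$. By Step~2, the configurations in $D$ therefore form a nonempty set of codimension at most $\sigma+1$.

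By Lemma~\ref{lemma_cover}, this set is covered by $Z_\CC(\X)$ and by sets $Z_\CC(\X')$ in which $\X'$ is thin and has fewer bodies than $\X$. The choice of $\X$ gives $s(\X')\ge\sigma+1$. If $\X'$ is exceptional, then the four-body decomposition in \eqref{eq_exceptional} also has fewer bodies than $\X$, so $2d-3\ge\sigma+1$. Since $3d-5\ge\sigma+2$, Lemma~\ref{lemma_rank} shows in either case that $Z_\CC(\X')$ is empty or has codimension at least $\sigma+2$. Hence $Z_\CC(\X)$ is nonempty and has codimension at most $\sigma+1$.

\emph{Step 4: The real dimension.} By Step~1, $M_\CC(\X)$ is a Zariski open subset of the vector bundle with fibers $(W_\lambda)^d$ over the irreducible set of proper $\lambda$. So it is irreducible. Choose a maximal minor of the matrix of $\Phi_\lambda$ on scalar circulations that is not identically zero in $\lambda$. Solving \eqref{eq_cycle} by Cramer's rule gives a rational parametrization, with real coefficients, of a dense open subset of $M_\CC(\X)$. The parameters are $\lambda$ and the free coordinates of $p$.

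On a nonempty Zariski open set of parameters, the parametrization is defined, takes values in $M_\CC(\X)$, and has a $p$-component whose Jacobian rank is $\dim Z_\CC(\X)$. This open set contains a real point. The real parameters near that point are mapped to a subset of $Z_\R(\X)\subseteq Z_d(\G)$ of dimension at least $dn-\sigma-1$.
\end{proof}

\subsection{Completion of the Proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm_general}}]
If a thin decomposition has negative surplus, then $A(p)$ has at most $k-2$ rows. Its kernel contains a nonconstant vector for every $p$, so $c_d(\G)=0$ by Lemma~\ref{lemma_cover}.

Let $\sigma\ge0$. If an exceptional decomposition exists, then $2d-2\ge\sigma+1$ by \eqref{eq_exceptional}. Lemmas~\ref{lemma_cover} and~\ref{lemma_rank} therefore give
\[
c_d(\G)\ge\min\{\sigma+1,3d-5\}.
\]
This proves the theorem when $\sigma+1\ge3d-5$. Otherwise $\sigma\le3d-7$, and Lemma~\ref{lemma_upper} supplies the reverse inequality.
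\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm_laman}}]
A Laman graph with $n\ge3$ has a vertex of degree two or three.

\emph{Case 1: $d\ge3$.} In any decomposition, the $i$th body has at most $2|X_i|-3$ edges, and there are $2n-3$ edges in total. Hence $s_2(\X)\ge0$. For a thin decomposition, with $\beta=\beta(H)$, we have
\[
s_2(\X)=2\beta-k+1,\qquad s_d(\X)=(d-2)\beta+s_2(\X).
\]
Thus $\sigma\ge0$, and Corollary~\ref{cor_degree} gives $c_d(\G)=\sigma+1\le2d-2$. It remains to find the thin decompositions with surplus at most $2d-4$.

Since $2\le k\le2\beta+1$, we have $\beta\ge1$. If $\beta=1$, then $k\le3$ and $H$ has a cycle, so $\X$ is triangular. Conversely, every triangular decomposition has surplus $d-2$. If $\beta\ge3$, then $s_d(\X)\ge3d-6\ge2d-3$. If $\beta=2$, then $s_d(\X)\ge2d-4>d-2$, with equality in the first inequality exactly when $k=5$. This proves (a).

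Prismatic decompositions have $\beta=2$ and $k=5$. To prove (b) and (c), it suffices to show the converse when $\G$ has no triangular decomposition. So let $\beta=2$ and $k=5$, whence $s_2(\X)=0$.

Suppose $H$ has a hexagon. Merging its three bodies leaves $s_2$ unchanged and produces a decomposition with three bodies. It is thin, because merging two bodies with at least two common vertices would make $s_2$ negative. It then has $\beta=1$ and is triangular, a contradiction.

Hence every cycle of $H$ contains at least four of the five bodies, and any two cycles share at least three nodes. As $\beta=2$, the union of the cycles consists of three internally disjoint paths between two nodes. Each path has at most one body in its interior, since the other two paths form a cycle. For all three cycles to contain four bodies, both end nodes must be bodies and each path must have exactly one interior body. Name the end nodes $A_1,A_2$ and the interior bodies $B_1,B_2,B_3$. Any further intersection of bodies would create another cycle, so $\X$ is prismatic.

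\emph{Case 2: $d=2$.} Laman graphs are generically bearing rigid \cite[Thm~1]{Zhao2017}, so $c_2(\G)\ge1$. If some vertex has degree two, \eqref{eq_star} gives equality. Otherwise, let $v$ have degree three, and fix any configuration of $\G-v$. Its $2n-6$ edges impose $2n-6$ linear conditions on $2n-2$ unknowns, so it has a motion $q'$ that is not a combination of a translation and a scaling. Consider the three equations
\[
\det[\,p_v-p_u,\ q_v-\tau q'_u\,]=0,\qquad uv\in\E,
\]
which are linear and homogeneous in $(q_v,\tau)\in\R^3$. A nonzero solution gives a nontrivial motion $(\tau q',q_v)$ of $(\G,p)$.

Expand the determinant of this system along the column of $\tau$. The entries of that column and the minors $\det[p_v-p_u,\,p_v-p_w]$ are affine in $p_v$. So the determinant has degree at most two in $p_v$, and it vanishes at the three neighbors of $v$. A real polynomial of degree at most two with two distinct zeros in $\R^2$ has infinitely many. Thus every configuration of $\G-v$ has infinitely many singular extensions, and $\dim Z_2(\G)\ge2n-1$.
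\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop_fano}}]
Start with the seven points of the Fano plane, which we call pins. Replace each line by a clique on its three pins and $27$ new vertices. Let $\G^+$ be the graph obtained from all seven lines, and $\G^-$ the graph obtained from six of them. The cliques form a thin decomposition $\X$, whose surplus is $8d-6$ in $\G^+$ and $6d-5$ in $\G^-$.

We first show that $\X$ is the only thin decomposition that splits no clique. In such a decomposition, a body with two vertices of a clique contains that clique. A body containing two cliques contains five pins. Each remaining pin lies on two Fano lines that pass through two of these five, and at least one of those lines is present. So the body contains all pins and hence all cliques, which is impossible.

A noncollinear triangle is bearing rigid, and hence so is a noncollinear clique. By Lemma~\ref{lemma_cover}, a singular configuration therefore has a collinear clique or lies in $Z_\R(\X)$. In the latter case three pins are collinear by \eqref{eq_hexagon}. So both graphs are generically bearing rigid, and $\sigma\ge0$ by Theorem~\ref{thm_general}.

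\emph{The graph $\G^+$.} Suppose $p\in Z_\R(\X)$. Apply to \eqref{eq_body} a linear functional that separates the pins. This gives seven distinct points $(x_v,y_v)\in\R^2$ and seven lines of distinct slopes $\lambda_i$ with all the Fano incidences. The Fano plane has no such real realization, so $Z_\R(\X)$ is empty. Hence
\[
c_d(\G^+)\ge28(d-1)>8d-5\ge\sigma_d(\G^+)+1.
\]

\emph{The graph $\G^-$.} Suppose a thin decomposition splits a clique $Q$. Let $F$ be the subgraph of its incidence graph induced by the $30$ vertices of $Q$ and the bodies that contain edges of $Q$. Fix $v\in Q$, and let $m$ be its degree in $F$, so that $2\le m\le29$. The bodies at $v$ contribute $29d-m$ to the sum in \eqref{eq_sF}. The other bodies cover a connected complete $m$-partite graph on $Q-v$. So their values of $\deg_Fi-1$ sum to at least $28$, and they contribute at least $28(d-1)$. Therefore $s(F)\ge28(d-2)>6d-5$. By Lemma~\ref{lemma_merge}, the surplus of the decomposition is at least $s(F)$. We conclude that $\sigma_d(\G^-)=6d-5$.

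On the other hand, the six lines are realized in the real projective plane by the seven nonzero vectors $z_v\in\{0,1\}^3$. For generic linear forms $h_0,h_1,h_2$, put $x_v=h_1(z_v)/h_0(z_v)$ and $y_v=h_2(z_v)/h_0(z_v)$. The six triples of points $(x_v,y_v)$ lie on lines with distinct slopes $\lambda_i$. For any $o,w\in\R^{d-1}$, the vectors
\[
p_v=(x_v,\ o+x_vw),\qquad q_v=y_v\,(1,\ w)
\]
solve \eqref{eq_body} at the pins with suitable $t_i$. The solution extends to arbitrary positions of the other vertices.

No conic contains all seven $z_v$, since it would contain six lines. Hence $x$ determines the rational function $h_1/h_0$, and so determines $(h_0,h_1)$ up to a scalar. The vectors $x$ thus form a five-dimensional set, and the placements of the pins form a set of dimension $2d+3$ in $\R^{7d}$. It follows that
\[
c_d(\G^-)\le5d-3<6d-4=\sigma_d(\G^-)+1.\qedhere
\]
\end{proof}

\section{Discussion}

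Laman graphs are generically bearing rigid in all dimensions, but Theorem~\ref{thm_laman} shows that the plane is special. The identity $s_d(\X)=(d-2)\beta(H)+s_2(\X)$ explains the difference. Each additional dimension contributes one unit of surplus for every independent cycle of bodies, and the least surplus determines the codimension. In the plane, a formation with a fixed Laman graph must lose bearing rigidity, or undergo a collision, on the way to certain targets. For $d\ge3$, the same $2n-3$ edges allow every bearing rigid target to be reached from every bearing rigid start without either event.

Two questions remain open. The first is the largest number that can replace $3d-5$ in Theorem~\ref{thm_general}. The graph $\G^-$ shows that it is at most $5d-3$. The second is quantitative. Our results show that singular configurations can be avoided, but they do not bound the smallest nontrivial eigenvalue of the bearing Laplacian along a path that avoids them.

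\end{document}
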